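# A Logarithmic Limit on Damping the Wave Equation via Linear Quadratic Regulation with Weights of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a Linear Quadratic Regulator can damp the first $N$ modes of the undamped one dimensional wave equation, with Dirichlet or Neumann conditions. There are $m$ actuators, and the state weight is a sum of squares of outputs that each involve at most $k$ of these modes. For $r\le 2N-Cmk$, the $r$ slowest of the $2N$ optimal closed loop eigenvalues have mean damping at most
$$m\left(k-\tfrac12\right)\log\left(1+\frac r{mk}\right)+Cmk ,$$
where $C$ is an absolute constant. For $N\ge mk$ and suitable actuators, which are boundary actuators when $m\le2$, a single weight attains this bound for every $r$ to within $O(mk)$. A second example shows that, for these actuators and $N\ge Cmk$, the best stability margin of the $N$ modes is of order $mk$.

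## 1. Introduction

The Linear Quadratic Regulator (LQR) for boundary control of hyperbolic equations is treated in [1]. In finite dimensions the optimal eigenvalues are determined by Kalman's return difference identity [2], and their behavior under cheap control is classical [3]. Anderson and Moore [4] showed that a controllable system can be given any stability margin by a suitable state weight, which is in general a full matrix. Williams and Antsaklis [5] studied the limits that transmission zeros place on damping a flexible structure with collocated sensors and actuators. The effect of having few actuators on the optimal cost is studied in [6], and its effect on the controllability Gramian in [7].

Krener [8] proposed boundary LQR for the wave equation with a weight that is diagonal in the spatial frequencies, and asked how many modes of the undamped equation can be stabilized and how fast. His formulas, here and for the beam [9], reduce the problem to one two dimensional LQR per mode, and each of these can be made arbitrarily fast. But a common actuator couples the modes, and the formulas solve the Riccati equation only when at most one mode is weighted. In later work on a wing model [10] he uses such formulas as the first step of a policy iteration.

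In this paper we answer the question of speed for the exact regulator with finitely many weighted modes. We also determine what is gained by adding actuators or by letting the weight couple several modes. With $m$ actuators and couplings of $k$ modes, the best mean damping of the $r$ slowest eigenvalues grows like $m(k-\frac12)\log r$, as long as $r\le 2N-Cmk$. The upper bound does not depend on the number of modes, the size of the weights or the shape of the actuators. In the setting of [8], where $m=k=1$, the best value is $\frac12\log r+O(1)$ for both Dirichlet and Neumann activation. We know of no earlier bound on the optimal eigenvalues in terms of $m$ and $k$.

The proof starts from Kalman's identity. It combines a vector form of the Bernstein–Walsh inequality with a local integral formula in the spirit of those of Bode and Carleman. The facts that we use about subharmonic functions and harmonic measure can be found in [11]. Our notion of width is a block version of the factor width of Boman, Chen, Parekh and Toledo [12].

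## 2. Control of the Linear Wave Equation via LQR

Consider $w_{tt}=w_{xx}$ on $[0,1]$ with a control $u(t)\in\mathbb R^m$, acting at the boundary or through distributed forces. Let $\phi_n(x)=\sin n\pi x$, $n\ge1$, under Dirichlet conditions, and $\phi_n(x)=\cos n\pi x$, $n\ge0$, under Neumann conditions. The coordinates $q_n=\int_0^1w\phi_n\,dx$ satisfy
$$\ddot q_n=-n^2\pi^2q_n+b_nu ,$$
where $b_n$ is a row vector. The Dirichlet activation $w(0,t)=\beta u(t)$ gives $b_n=n\pi\beta$. The Neumann activation $w_x(1,t)=\beta u(t)$ gives $b_n=(-1)^n\beta$.

Let $\mathcal N$ be the set of the first $N$ indices and let $\nu$ be the largest of them. The vector $z=(q_n,\dot q_n)_{n\in\mathcal N}$ satisfies a system $\dot z=Fz+Gu$. We always assume that $b_n\ne0$ for $n\in\mathcal N$, so this system is controllable. We minimize
$$\int_0^\infty z'Qz+u'Ru\ dt,\qquad Q\ge0,\quad R>0 .$$
This is an exact LQR for the wave equation in which the higher modes carry no weight. Their eigenvalues remain on the imaginary axis.

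We say that $Q$ has **width $k$** if $z'Qz$ is a finite sum $\sum_j y_j^2$, where each $y_j$ is a real linear combination of the $q_n$ and $\dot q_n$ with $n$ in a set $S_j$ of at most $k$ indices. The weights of [8] have width one. A banded weight, whose $2\times2$ blocks $Q^{n,n'}$ vanish for $|n-n'|\ge k$, has width $k$ by Cholesky factorization.

The optimal cost is $z'Pz$, where
$$F'P+PF+Q-PGR^{-1}G'P=0,$$
and the optimal feedback is $u=Kz$ with $K=-R^{-1}G'P$. Suppose for a moment that $m=1$ and that $Q$ and $P$ are both block diagonal, as in [8]. The $(n,n')$ block of the Riccati equation then says that the gains on the modes $n\neq n'$ have zero outer product. So at most one gain is nonzero, and this is why the decoupled formulas cannot be used below.

The eigenvalues $\mu_1,\dots,\mu_{2N}$ of $F+GK$ lie in the closed left half plane. We order them by their dampings $\rho_l=-\operatorname{Re}\mu_l$,
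$$0\le\rho_1\le\rho_2\le\dots\le\rho_{2N}.$$
Throughout, $C$ denotes an absolute constant, which may change from line to line.

**Theorem 1.** *For any $m$ actuators as above, any $R>0$, any $Q$ of width $k$ and $1\le r\le 2N-Cmk$,*
$$\frac1r\sum_{l=1}^r\rho_l\ \le\ m\left(k-\tfrac12\right)\log\left(1+\frac r{mk}\right)+Cmk. \tag{1}$$

We call the actuators **interlaced** if each drives exactly one residue class of $\mathcal N$ modulo $m$. A single boundary actuator is interlaced. So are two actuators at opposite ends, once we take their sum and difference as the controls. For any $m$, the distributed forces with profiles $\sum_{n\in\mathcal N,\ n\equiv j \ (\mathrm{mod}\ m)}\phi_n$ are interlaced.

**Theorem 2.** *Suppose that the actuators are interlaced, $R=I$ and $N\ge mk$. There is a $Q>0$ of width $k$ such that, for every $1\le r\le2N$,*
$$\rho_r\ \ge\ m\left(k-\tfrac12\right)\log\left(1+\frac r{mk}\right)-Cmk. \tag{2}$$
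*When $m=1$ this $Q$ is banded.*

**Theorem 3.** *Suppose that the actuators are interlaced and $R=I$. There is a $Q$ of width $k$ with $\rho_1\ge\pi mk/60$.*

Theorem 2 shows that the first term in (1) is exact. Theorem 3 shows that the second term has the right order. In particular, for interlaced actuators and $N\ge Cmk$, the best stability margin over weights of width $k$ lies between $\pi mk/60$ and $Cmk$.

Some restriction on $r$ is needed in Theorem 1. In the example of Section 4, $mk$ of the dampings tend to infinity as the control becomes cheap. If $mk\ge N$, each interlaced actuator drives at most $k$ modes, and by [4] every margin is attainable.

Theorem 1 also bounds individual eigenvalues. Apply it with $r'=\lceil r(1+\log r)\rceil$ in place of $r$ and use $(r'-r)\rho_r\le\sum_{l\le r'}\rho_l$. For $r\ge3$ and $N\ge C(r\log r+mk)$ this gives
$$\rho_r\le m\left(k-\tfrac12\right)(\log r+\log\log r)+Cmk .$$

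## 3. The Upper Bound on the Damping

In this section we prove Theorem 1. Put $\kappa=mk$.

Let $p(s)=\det(sI-F-GK)$ and $T(s)=(sI-F)^{-1}GR^{-1/2}$. The return difference identity [2, 3] is
$$\frac{p(s)p(-s)}{\det(sI-F)\det(-sI-F)}=\det\big(I+T(-s)'QT(s)\big).$$
Set $s=i\pi\zeta$ with $\zeta=\xi+i\eta$, and call this function $\Phi(\zeta)$. With $\zeta_l=\mu_l/(i\pi)$ we have
$$\Phi(\zeta)=\frac{\prod_{l}(\zeta-\zeta_l)(\zeta-\bar\zeta_l)}{\prod_{n\in\mathcal N}(\zeta^2-n^2)^2},\qquad \operatorname{Im}\zeta_l=\frac{\rho_l}{\pi}. \tag{3}$$
In particular the dampings depend continuously on $Q$.

Let the row vector $h_j(\zeta)$ be the transfer function from $R^{1/2}u$ to $y_j$. Add to this list the $m$ rows of the identity matrix, each with $S_j=\emptyset$. For a set $J$ of $m$ rows, let $f_J$ be their determinant and let $S_J=\bigcup_{j\in J}S_j$. Then $|S_J|\le\kappa$. By the Cauchy–Binet formula,
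$$\Phi(\zeta)=\sum_Jf_J(\zeta)\overline{f_J(\bar\zeta)} . \tag{4}$$

The rows in $J$ form the transfer matrix of a system whose state consists of the modes in $S_J$. By Schur's determinant formula, $f_J(\zeta)\prod_{n\in S_J}(\zeta^2-n^2)$ is therefore a polynomial. Also $f_J$ is bounded at infinity.

We study $\Phi$ near the highest weighted frequency, on a scale $L\ge\kappa$. Put
$$\omega=\frac{\zeta-\nu}{L},\qquad \mathcal I=[\nu+4L,\nu+9L],\qquad M=\max_{\mathcal I}\Phi,\qquad U=\log\frac{|\Phi|}{M}.$$
Let $\sigma_\zeta$ be the harmonic measure on $\mathcal I$ of the domain $\widehat{\mathbb C}\setminus\mathcal I$, seen from $\zeta$.

**Lemma 1.** *If $\zeta\notin\mathcal I$ and $\zeta\ne\pm n$ for all $n\in\mathcal N$, then*
$$\log|\Phi(\zeta)|\le\int_{\mathcal I}\log\Big(\sum_JW_J(\zeta)|f_J(\tau)|^2\Big)d\sigma_\zeta(\tau),$$
*where*
$$W_J(\zeta)=\big[C(1+|\omega|)^2\big]^{4\kappa}\prod_{n\in S_J}\Big(1+\frac L{|\zeta-n|}\Big)^2\Big(1+\frac L{|\zeta+n|}\Big)^2 .$$

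*Proof.* In the variable $\omega$ the interval is $[4,9]$ and all the poles lie in $(-\infty,0]$. The relation $\omega=\frac{13}2+\frac54(\varphi+1/\varphi)$ defines a conformal map $\varphi$ of the complement of $[4,9]$ onto the unit disc, and $1/|\varphi|\le7(1+|\omega|)$.

For $t\le0$ let $B_t=(\varphi-\varphi(t))/(1-\varphi(t)\varphi)$. Then
$$|\omega-t|=\frac54\,|B_t|\,\frac{|1-\varphi(t)\varphi|^2}{|\varphi(t)\varphi|},$$
and so
$$\frac1{|B_t|}\le C\frac{(1+|\omega|)(1+|t|)}{|\omega-t|}\le C(1+|\omega|)^2\Big(1+\frac1{|\omega-t|}\Big).$$
Let $B_J$ be the product of the $B_t$ over the $2|S_J|$ points that correspond to $\pm n$, $n\in S_J$. Then $B_Jf_J$ is holomorphic on $\widehat{\mathbb C}\setminus\mathcal I$. Moreover $|B_J|=1$ on $\mathcal I$ and $|B_J(\zeta)|^{-2}\le W_J(\zeta)$.

Now fix $\zeta$ and regard the $W_J(\zeta)$ as constants. The function $\log\sum_JW_J(\zeta)|B_Jf_J|^2$ is subharmonic off $\mathcal I$ and continuous up to $\mathcal I$. Its value at $\zeta$ is therefore at most the integral in the lemma. Hence that integral bounds $\log\sum_J|f_J(\zeta)|^2$. By symmetry it also bounds $\log\sum_J|f_J(\bar\zeta)|^2$. Apply the Cauchy–Schwarz inequality to (4). ∎

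On $\mathcal I$ we have $\sum_J|f_J|^2=\Phi\le M$. So if $\delta(\zeta)$ is the distance from $\zeta$ to $[-\nu,\nu]$, Lemma 1 gives
$$U(\zeta)\le4\kappa\log\Big[C(1+|\omega|)^2\Big(1+\frac L{\delta(\zeta)}\Big)\Big]. \tag{5}$$

**Lemma 2.** $\displaystyle\iint_{|\zeta-\nu|\le L}|U|\,d\xi\,d\eta\le C\kappa L^2$.

*Proof.* Write $\omega=(a+ib)^2$ with $a>0$. Then $\delta(\zeta)\ge La^2$. As a function of $a+ib$, $U$ is subharmonic in the right half plane and bounded above on each smaller half plane. By the choice of $M$ it vanishes at a real point $a_0\in[2,3]$.

For $0<a\le1$, Poisson's inequality at $a_0$ reads
$$0\le\frac1\pi\int_{\mathbb R}U(a+ib)\,\frac{a_0-a}{(a_0-a)^2+b^2}\,db .$$
So the integral of $|U|$ against this kernel is at most twice that of $\max(U,0)$. The kernel is comparable to $(1+b^2)^{-1}$, with absolute constants. Hence (5) gives
$$\int_{-1}^1|U(a+ib)|\,db\le C\kappa\log\frac2a .$$
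Integrate over $0<a\le1$. The Jacobian of $a+ib\mapsto\zeta$ is at most $4L^2$ where $|\omega|\le1$. ∎

The next lemma is the source of the exact coefficient. An output with $k$ poles can be large, but only near those poles. Averaging over frequency therefore lowers the exponent from $2k$ to $2k-1$, and it does so once for each actuator.

**Lemma 3.** *Let $\lambda$ be a probability measure on $[\nu-L,\nu]$ with density at most $2/L$. Then*
$$\int U\,d\lambda\le m(2k-1)\log\frac L\kappa+C\kappa .$$

*Proof.* Let $\xi\in[\nu-L,\nu]$, and let $\|\xi\|>0$ be its distance to the integers. Put
$$d_n=\big||\xi|-n\big|,\qquad v_n(\xi)=1+\frac L{\max(\kappa,d_n)},\qquad V_j(\xi)=\prod_{n\in S_j}v_n(\xi)^2 .$$
One of $|\xi\pm n|$ equals $d_n$, and the other is at least $|\xi|$. Also $1+L/d_n\le v_n(1+\kappa/d_n)$.

The $(l+1)$st nearest integer to $|\xi|$ is at distance at least $l/2$. Thus
$$\prod_{n\in S_J}\Big(1+\frac\kappa{d_n}\Big)\le\Big(1+\frac\kappa{\|\xi\|}\Big)\prod_{l=1}^\kappa\Big(1+\frac{2\kappa}l\Big)=\Big(1+\frac\kappa{\|\xi\|}\Big)\binom{3\kappa}{\kappa}\le\frac{C^\kappa}{\|\xi\|}.$$
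It follows that
$$W_J(\xi)\le E(\xi)\prod_{j\in J}V_j(\xi),\qquad E(\xi)=C^\kappa\Big(1+\frac L{|\xi|}\Big)^{2\kappa}\|\xi\|^{-2}.$$
Since $L\ge1$, we have $\int\log E\,d\lambda\le C\kappa$. By Hölder's inequality and $\int_{\mathbb R}\max(\kappa,d_n)^{-2k}d\xi\le8\kappa^{1-2k}$,
$$\int V_j\,d\lambda\le\max_n\int v_n^{2k}\,d\lambda\le17\cdot4^k\Big(\frac L\kappa\Big)^{2k-1}. \tag{6}$$

For $\tau\in\mathcal I$ let $H=\sum_jh_j^*h_j$, so that $H\ge I$ and $\det H=\Phi(\tau)$. The numbers $\theta_j(\tau)=\frac1mh_jH^{-1}h_j^*$ are nonnegative and sum to one. We use Cauchy–Binet again, and then the arithmetic-geometric mean inequality for the eigenvalues of $H^{-1}\sum_jV_jh_j^*h_j$:
$$\sum_J\Big(\prod_{j\in J}V_j\Big)|f_J(\tau)|^2=\det\sum_jV_jh_j^*h_j\le M\Big(\sum_jV_j\theta_j(\tau)\Big)^m .$$

By Harnack's inequality in the variable $\omega$, we have $\sigma_\xi\le C\sigma_\nu$. Put $\bar\theta_j=\int\theta_j\,d\sigma_\nu$. These numbers sum to one and do not depend on $\xi$. Lemma 1 and the concavity of the logarithm give
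$$U(\xi)\le\log E(\xi)+m\log\Big(C\sum_j\bar\theta_jV_j(\xi)\Big).$$
Integrate against $\lambda$, use concavity once more, and apply (6). ∎

*Proof of Theorem 1.* Fix a smooth radial function with values in $[0,1]$, equal to one for $|\omega|\le\frac12$ and supported in $|\omega|<1$. Call it $\chi$ when regarded as a function of $\zeta$, and put
$$\Lambda=\int_{-\nu}^{\nu}\chi(\xi)\,d\xi .$$
As $L$ runs over $(0,4\nu]$, the number $\Lambda$ takes every value in $(0,2\nu]$, and $L/2\le\Lambda\le L$. We work with $\kappa\le L\le4\nu$.

By (3), in the sense of distributions,
$$\Delta U=2\pi\sum_l(\delta_{\zeta_l}+\delta_{\bar\zeta_l})-4\pi\sum_{n\in\mathcal N}(\delta_n+\delta_{-n}). \tag{7}$$

First test (7) against $\chi$. We have $|\Delta\chi|\le C/L^2$ and $\sum_n(\chi(n)+\chi(-n))=\Lambda+O(1)$. So Lemma 2 gives an absolute constant $C_1\ge1$ such that
$$X:=\sum_l\chi(\zeta_l)\ \ge\ \Lambda-C_1\kappa. \tag{8}$$

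Next test (7) against $\psi=|\eta|\chi$, which vanishes at the poles. The measure $\Delta\psi$ is $2\chi\,d\xi$ on the real axis plus a density bounded by $C/L$. This test function is legitimate because both sides of $2\pi\psi(a)=\int\log|\zeta-a|\,d(\Delta\psi)$ are continuous in $a$. Using Lemma 2 again,
$$4\sum_l\rho_l\chi(\zeta_l)\le2\int_{\mathbb R}U\chi\,d\xi+C\kappa L .$$
By (5), the part of the integral with $|\xi|>\nu$ is at most $C\kappa L$. To the rest we apply Lemma 3, with $d\lambda=\chi\,d\xi/\Lambda$ on $[-\nu,\nu]$. The result is
$$\sum_l\rho_l\chi(\zeta_l)\le\Lambda\Big[m\big(k-\tfrac12\big)\log\frac{2\Lambda}\kappa+C\kappa\Big]. \tag{9}$$

Suppose $1\le r\le2N-(2C_1+2)\kappa$. Then we can choose $L$ so that $\Lambda=r+2C_1\kappa$, and this $L$ is at least $\kappa$. By (8),
$$X\ge r,\qquad \frac\Lambda X\le1+\frac{2C_1\kappa}\Lambda .$$
The weights $r\chi(\zeta_l)/X$ lie in $[0,1]$ and sum to $r$. Since $\rho_1,\dots,\rho_r$ are the smallest dampings,
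$$\frac1r\sum_{l\le r}\rho_l\le\frac1X\sum_l\rho_l\chi(\zeta_l)\le\Big(1+\frac{2C_1\kappa}{\Lambda}\Big)\Big[m\big(k-\tfrac12\big)\log\frac{2\Lambda}\kappa+C\kappa\Big].$$
Finally, $(\kappa/\Lambda)\log(2\Lambda/\kappa)$ is bounded and $2\Lambda/\kappa\le4C_1(1+r/\kappa)$. This proves (1). ∎

## 4. An Example with Logarithmic Damping

In this section and the next, the actuators are interlaced, $R=I$, and $Q$ does not couple different residue classes. The LQR then splits into $m$ single input problems. Each has frequencies
$$\pi m\,t_j,\qquad t_j=a+j,\qquad j=0,\dots,N'-1,$$
for some $0\le a\le1$. For one such problem we now put $s=i\pi m\zeta$. Then (3) holds with denominator $D(\zeta)=\prod_j(\zeta^2-t_j^2)^2$ and with $\rho_l=\pi m\operatorname{Im}\zeta_l$. On the real axis, $\Phi$ is one plus the sum of the squared moduli of the transfer functions of the outputs.

By partial fractions, any real strictly proper rational function of $s$ with denominator $\prod_{j\in S}(s^2+\pi^2m^2t_j^2)$ is the transfer function of an output that involves only the modes in $S$. If $e=e_1+ie_2$, where $e_1,e_2$ are such functions, then for imaginary $s$
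$$|e(s)|^2+|e(-s)|^2=2|e_1(s)|^2+2|e_2(s)|^2 . \tag{10}$$
So we may design $\Phi$ directly.

*Proof of Theorem 2.* Since $N\ge mk$, we have $N'\ge k$. Let $\nu'=a+N'-1$ and $\mathcal T=\{a+k-1,a+k,\dots,\nu'\}$. Define
$$f(\zeta)=\frac1{[\zeta(\zeta+1)\cdots(\zeta+k-1)]^2},\qquad\Psi(\zeta)=\sum_{t\in\mathcal T}\big[f(\zeta-t)+f(-\zeta-t)\big].$$
Note that $f(-\zeta-t)=f(\zeta-(k-1-t))$. By (10), for each $c>0$ the function $\Phi=1+c\Psi$ comes from outputs that each involve $k$ consecutive modes of the class.

As $c\to\infty$, all but $2k$ of the roots of $D\Phi$ converge to the roots of the polynomial $D\Psi$. The other $2k$ satisfy $\zeta^{2k}\sim-2|\mathcal T|c$, so their imaginary parts tend to infinity in modulus. We shall prove the following.

**Claim.** *There is an absolute constant $C_2\ge1$ such that, for $Z\ge20k$, at most $C_2Z$ roots of $D\Psi$ satisfy*
$$|\eta|\le Y:=\frac{2k-1}{2\pi}\log\frac Z{2k}.$$

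Since $\Psi$ is even, we need only consider $\xi\ge0$. Every nonzero root of $D$ is a double pole of $\Psi$, so every nonzero root of $D\Psi$ is a zero of $\Psi$.

*Step 1. There are no such roots with $Z\le\xi\le\nu'-Z$.* The residues of $f$ sum to zero. Summing its partial fractions therefore gives
$$\sum_{t\in a+\mathbb Z}f(\zeta-t)=\frac A{\sin^2\pi(\zeta-a)},\qquad A=\sum_{j=0}^{k-1}\frac{\pi^2}{[j!\,(k-1-j)!]^2}. \tag{11}$$
Here $\pi^2k^{2-2k}\le A\le C^kk^{-2k}$.

The function $\Psi$ differs from (11) by three sums: the terms with $t>\nu'$, the terms with $t<a+k-1$, and the reflected terms. In each sum the $j$th term has all its poles at distance at least $Z-k+j$ from $\zeta$. So the difference has modulus at most
$$3\sum_{j\ge1}(Z-k+j)^{-2k}\le3(Z/2)^{1-2k}.$$
For $|\eta|\le Y$ the modulus of (11) is at least
$$Ae^{-2\pi Y}\ge\pi^2k\,(Z/2)^{1-2k},$$
which is larger.

*Step 2. For a small absolute constant $\epsilon\le\frac1{10}$, there are no roots with $\xi_1:=\xi-\nu'\ge20k$ and $|\eta|\le\epsilon\xi_1$.* Put $\zeta'=\zeta-\nu'$. Then $\Psi(\zeta)=\sum_tf(\zeta'+t)$. Here $t$ runs over two progressions of nonnegative numbers, each with step one and length $|\mathcal T|$, and the first starts at $0$. Write
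$$\frac{f(\zeta'+t)}{f(\zeta')}=e^{-g(t)-i\vartheta(t)},\qquad g(t)+i\vartheta(t)=2\int_0^t\sum_{j=0}^{k-1}\frac{d\tau}{\zeta'+\tau+j}.$$
Taking real and imaginary parts of the integrand gives
$$|\vartheta|\le\epsilon g,\qquad1.8\,k\log\Big(1+\frac t{\xi_1}\Big)\le g(t)\le\frac{2kt}{\xi_1}.$$

Let $\Theta=\min(|\mathcal T|,\xi_1/k)$. At least $\Theta$ of the terms have $g\le2$, so $\sum e^{-g}\ge e^{-2}\Theta$. On the other hand,
$$\sum g^2e^{-g}\le C\sum e^{-5g/6}\le C\sum_t\Big(1+\frac t{\xi_1}\Big)^{-3k/2}\le C\Theta .$$
Hence, if $\epsilon$ is small,
$$\operatorname{Re}\frac{\Psi(\zeta)}{f(\zeta')}\ge\sum e^{-g}\Big(1-\frac{\epsilon^2g^2}2\Big)\ge(e^{-2}-C\epsilon^2)\,\Theta>0 .$$

*Step 3. Counting the remaining roots.* Since $Y\le Z$, the first two steps confine the roots in question to within $CZ$ of $0$ or of $\nu'$. They are zeros, with at least the same multiplicity, of the entire function
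$$\Xi(\zeta)=\Psi(\zeta)\sin^2\pi(\zeta-a)\,\sin^2\pi(\zeta+a).$$
This function has exponential type at most $4\pi$. By (11) and its reflection, $0\le\Xi\le2A$ on the real axis. The Phragmén–Lindelöf theorem [13] gives $|\Xi(\zeta)|\le2Ae^{4\pi|\eta|}$.

Each of the intervals $[0,1]$ and $[\nu',\nu'+1]$ contains a point $\xi_*$ where both sines have modulus at least $\frac12$. At that point one term of $\Psi$ is at least $k^{-2k}$. Hence $\Xi(\xi_*)\ge k^{-2k}/16\ge C^{-k}A$. By Jensen's formula, $\Xi$ has $O(Z+k)=O(Z)$ zeros within $CZ$ of $\xi_*$. This proves the claim.

Now combine the $m$ classes. In the limit $c\to\infty$, at most $C_2mZ$ of the dampings are less than or equal to
$$\pi mY=m\big(k-\tfrac12\big)\log\frac Z{2k}.$$
Given $r$, take $Z=r/(2C_2m)$. If $Z\ge20k$, the limiting value of $\rho_r$ exceeds
$$m\big(k-\tfrac12\big)\log\frac r{4C_2mk},$$
which gives (2) with strict inequality. If $Z<20k$, the right side of (2) is negative once $C$ is large enough.

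These finitely many strict inequalities persist for a large finite $c$. They also persist when we add a small multiple of the identity to $Q$, which makes it positive definite. ∎

## 5. An Example with Uniform Damping

The preceding example gives no positive lower bound for the slowest eigenvalue. For that we truncate a product whose zeros all lie at the same distance from the real axis.

*Proof of Theorem 3.* We work in one residue class, with the notation of Section 4. Let $d=k/30$ and define $g_j$ by
$$1+g_j(\zeta)=\frac{\big((\zeta-t_j)^2+d^2\big)\big((\zeta+t_j)^2+d^2\big)}{(\zeta^2-t_j^2)^2}.$$
For real $\zeta$ we have $g_j=|e_j|^2$, where
$$e_j=\frac{d\,\big(\sqrt2\,i\zeta+\sqrt{2t_j^2+d^2}\big)}{t_j^2-\zeta^2}$$
is a real strictly proper function of $s$. Thus
$$\Phi=\sum_{|S|\le k}\ \prod_{j\in S}g_j$$
comes from a weight of width $k$. The empty set contributes the constant one.

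Let $\Pi=\prod_j(1+g_j)$ and $\theta_j=g_j/(1+g_j)$. Then
$$1-\frac\Phi\Pi=\sum_{|S|>k}\ \prod_{j\in S}\theta_j\prod_{j\notin S}(1-\theta_j). \tag{12}$$

Suppose $|\eta|\le d/2$. For $y=\zeta\pm t_j$ we have
$$|y^2+d^2|\ge|y|^2,\qquad|y^2+d^2|\ge(\operatorname{Re}y)^2+\tfrac34d^2 .$$
Since $1-\theta_j$ is the product of the two factors $1-d^2/(y^2+d^2)$, it follows that
$$|1-\theta_j|\le1,\qquad|\theta_j|\le\frac{2d^2}{(|\xi|-t_j)^2+\frac34d^2}.$$

Let $t_{j_0}$ be the frequency nearest to $|\xi|$. The $l$th nearest of the others is at distance at least $l/2$. So
$$\Sigma:=\sum_{j\ne j_0}|\theta_j|\le\int_0^\infty\frac{8d^2}{l^2+3d^2}\,dl=\frac{4\pi d}{\sqrt3}<\frac k4 .$$
Every set in (12) has at least $k$ elements other than $j_0$, and $|\theta_{j_0}|+|1-\theta_{j_0}|\le3$. Therefore
$$\Big|1-\frac\Phi\Pi\Big|\le3\sum_{l\ge k}\frac{\Sigma^l}{l!}<4\,\frac{(k/4)^k}{k!}\le1 .$$
The last inequality holds because $(k/4)^k/k!$ equals $\frac14$ at $k=1$ and decreases with $k$.

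So $\Phi/\Pi$ has no zeros in the strip $|\eta|\le d/2$. Neither has the polynomial $D\Pi$, and hence neither has $D\Phi$. Every damping therefore exceeds $\pi md/2=\pi mk/60$. ∎

## 6. Conclusion

For the undamped wave equation with $N$ weighted modes and $r\le2N-Cmk$, the best mean damping of the $r$ slowest eigenvalues, over $m$ actuators and weights of width $k$, is
$$m\left(k-\tfrac12\right)\log\left(1+\frac r{mk}\right)+O(mk).$$
The law is the same for Dirichlet and Neumann activation. With the diagonal weights of [8] and one boundary actuator it is $\frac12\log r+O(1)$. Actuating both ends doubles the coefficient, while letting the weight couple neighboring frequencies triples it. No choice of $R$ or of the size of the weights changes it. For $N\ge Cmk$, a stability margin $\rho$ for all the weighted modes requires $mk\ge\rho/C$, and with interlaced actuators $mk\ge60\rho/\pi$ is enough.

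We have not computed the absolute constants in Theorems 1 and 2. The weight in Theorem 3 has width $k$ but is in general not banded. We leave open whether banded weights also give a margin of order $k$ with one actuator.
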